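# A short proof of the maximum principle for the linear quadratic regulator with positive controls

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main results of Heemels, van Eijndhoven and Stoorvogel (1998) on the regular linear quadratic problem with positive controls. The maximum principle is obtained for finite and infinite horizons at once, by substituting three trajectories in one linear inequality. As in the original, the infinite horizon case assumes that the system is positively stabilizable and minimum phase. Continuity of the optimal control and continuous differentiability of the finite horizon value function follow. Under the infinite horizon assumptions, the finite horizon optimal controls are shown to converge exponentially fast, in $L_2$ and uniformly. The proof does not use Pontryagin's theorem, weak compactness or a dual control problem.

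## 1. Introduction

Riccati equations describe the optimal regulator as long as the input is unconstrained (Anderson and Moore 1990). When the input can act in one direction only, the optimal feedback is in general nonlinear and other tools are needed. Existence of optimal positive controls was studied by Pachter (1980). The theory that concerns us is due to Heemels *et al.* (1998), cited below as HES. Its main results are:

- the maximum principle and the continuity of the optimal control, in particular on the infinite horizon (HES, Lemma 3 and Theorem 9);
- the continuous differentiability of the finite horizon value function (HES, Theorems 3 and 4);
- the convergence of the finite horizon solutions to the infinite horizon solution (HES, Theorems 8 and 10).

These are proved below, under the same assumptions, as Theorems 1, 2 and 3.

The infinite horizon is the hard case, because a small change of the control can make the state diverge. HES therefore start from Pontryagin's theorem on a finite horizon. They prove weak convergence as the horizon grows, upgrade it to strong convergence, bound the costates and extract a limit. A Hölder estimate then gives locally uniform convergence of the controls.

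Later work takes two main routes. The first uses convex conjugacy and a dual control problem: see Goebel (2004) for conical constraints, Goebel (2005) for general convex problems, and Goebel and Subbotin (2005) for the regulator with input constraints. The full texts of these three papers were not consulted, so our comparison with them concerns the method only. The second route studies the limit of long horizons. Della Rossa *et al.* (2026) use $\Gamma$-convergence in a weak topology, and Esteve *et al.* (2020) use a turnpike property, under hypotheses that include an invertible system matrix.

Our proof needs neither a second control problem nor a limit of finite horizon problems. We vary the control and solve the state equation *backwards*, so that the variation disturbs the initial state and not the behaviour at infinity. A subgradient of the value function accounts for that disturbance. Since the admissible trajectories form a cone, the outcome is one linear inequality, (13), from which the whole maximum principle can be read off. This includes the square integrability of the costate, which HES state but do not address in their proof. Convergence then becomes a consequence of the maximum principle, and comes with a rate.

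The ingredients have precedents. Costates were constructed as supports of the value function by Weitzman (1973); for continuous time, see Aubin and Clarke (1979) and Benveniste and Scheinkman (1982). Differentiability from convexity and a smooth majorant is the argument of Benveniste and Scheinkman (1979). The monotonicity used in section 5 is familiar from Rockafellar (1973) and Porretta and Zuazua (2013), and the decay argument there is of the type introduced by Datko (1970). From HES we retain the output injection in Lemma 1, the device of starting a trajectory at the costate vector, and the upper bound and dynamic programming step in Theorem 2. All of these steps are proved below. The simplification lies in combining them through (13).

Section 2 states the problem and section 3 lists the textbook facts that are used. Section 4 treats existence, the maximum principle and dynamic programming. Section 5 compares finite and infinite horizons, and section 6 concludes.

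## 2. Problem formulation

The system is

$$\dot x=Ax+Bu,\qquad z=Cx+Du \tag{1}$$

with $x(s)\in\mathbb R^n$, $u(s)\in\mathbb R^m$ and $z(s)\in\mathbb R^q$. Let $\Omega\subseteq\mathbb R^m$ be a non-empty closed convex cone. Positive controls correspond to $\Omega=\mathbb R^m_+$.

The horizon is $T\in(0,\infty]$, and $[\tau,T]$ means $[\tau,\infty)$ if $T=\infty$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $(\cdot\mid\cdot)$ for the norm and inner product of $L_2$. A subscript indicates the interval where necessary.

A *trajectory* is a solution $(x,u,z)$ of (1) with $u$ locally square integrable and $x$ locally absolutely continuous. It is *admissible* on $[0,T]$ if $x,u\in L_2[0,T]$ and $u(s)\in\Omega$ almost everywhere. No initial state is prescribed here, so the admissible trajectories form a convex cone.

**Problem 1:** *Given $\xi\in\mathbb R^n$, minimize $\|z\|^2$ over the admissible trajectories on $[0,T]$ with $x(0)=\xi$.*

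**Definition 1—Value function:** The infimum in Problem 1 is denoted by $V^T(\xi)$, and $V^0:=0$. □

The assumptions are those of HES.

- **(A1)** Regularity: $D$ has full column rank.
- **(A2)** Positive stabilizability: every $\xi\in\mathbb R^n$ is the initial state of an admissible trajectory on $[0,\infty)$.
- **(A3)** Minimum phase: $\begin{pmatrix}\lambda I-A&-B\\ C&D\end{pmatrix}$ has full column rank whenever $\operatorname{Re}\lambda\ge0$.

By the *standing assumptions* we mean (A1) if $T<\infty$, and (A1)–(A3) if $T=\infty$.

## 3. Projections and other preliminaries

Beyond elementary analysis, three facts are used.

1. If $K$ is a non-empty closed convex set in a Hilbert space, every $v$ has a unique nearest point $P_Kv$ in $K$. The map $P_K$ is non-expansive, and for $\mu\in K$
$$\mu=P_Kv\iff(v-\mu\mid\nu-\mu)\le0\quad\text{for all }\nu\in K \tag{2}$$
(Luenberger 1969, chapter 3; non-expansiveness follows by adding two instances of (2)).
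2. A convex function $f:\mathbb R^n\to\mathbb R$ has a *subgradient* at every $\xi$, that is, a vector $p$ with $f(\xi+h)\ge f(\xi)+p^\top h$ for all $h$ (Rockafellar 1970, Theorem 23.4).
3. If no eigenvector of $A_0$ with eigenvalue in $\operatorname{Re}\lambda\ge0$ lies in $\ker C_0$, then there is a matrix $G$ such that all eigenvalues of $A_0+GC_0$ have negative real part (Hautus 1970).

Let $P_\Omega$ be the projection on $\Omega$ for the inner product $\mu^\top D^\top D\nu$, and put

$$k(\xi,p):=P_\Omega v,\qquad v:=-\tfrac12(D^\top D)^{-1}(B^\top p+2D^\top C\xi). \tag{3}$$

The map $k$ is Lipschitz and $k(0,0)=0$. Completing the square shows that $k(\xi,p)$ attains the minimum in

$$H(\xi,p):=\min_{\mu\in\Omega}\{p^\top(A\xi+B\mu)+|C\xi+D\mu|^2\}, \tag{4}$$

so $H$ is continuous. For $\mu\in\Omega$, let $g=B^\top p+2D^\top(C\xi+D\mu)=2D^\top D(\mu-v)$. Since $0$ and $2\mu$ belong to $\Omega$, criterion (2) becomes

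$$\mu=k(\xi,p)\iff g^\top\mu=0\ \text{ and }\ g^\top\nu\ge0\ \text{ for all }\nu\in\Omega. \tag{5}$$

## 4. Optimal controls

### 4.1. Existence and uniqueness

We first show that the initial state and the output bound the whole trajectory.

**Lemma 1:** *Under the standing assumptions there is a constant $c$ such that, for all $0<r\le T$, every trajectory on $[0,r]$ with $z\in L_2$, admissible or not, satisfies*

$$\sup|x|+\|x\|+\|u\|\le c\,(|x(0)|+\|z\|). \tag{6}$$

**Proof:** Put $D^+=(D^\top D)^{-1}D^\top$, $E=I-DD^+$ and $A_0=A-BD^+C$. Then $u=D^+(z-Cx)$ and $Ez=ECx$. Hence, for any matrix $G$,

$$\dot x=(A_0+GEC)x+(BD^+-GE)z.$$

If $T<\infty$, take $G=0$. If $T=\infty$, observe that $A_0w=\lambda w$ and $ECw=0$ put $(w,-D^+Cw)$ in the kernel of the matrix in (A3). Fact 3 therefore provides a $G$ for which $A_0+GEC$ is stable.

In both cases $e^{(A_0+GEC)s}$ is bounded and integrable on $[0,T]$. In the variation of constants formula, the Cauchy–Schwarz inequality now bounds $\sup|x|$ and Young's convolution inequality bounds $\|x\|$. The formula for $u$ bounds $\|u\|$. □

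**Lemma 2—Existence and uniqueness:** *Under the standing assumptions, Problem 1 has exactly one solution for each $\xi$. The function $V^T$ is convex, and there is a constant $M$ such that $V^r(\xi)\le M^2|\xi|^2$ for all $r\le T$ and all $\xi$.*

**Proof:** Choose admissible trajectories on $[0,T]$ starting at the $2n$ signed unit vectors. Combining $n$ of them with weights $|\xi_i|$ gives an admissible trajectory from $\xi$ with $\|z\|\le M|\xi|$. Restricting it to $[0,r]$ gives the bound on $V^r$. Convexity of $V^T$ follows by taking convex combinations of trajectories.

The outputs of the admissible trajectories from $\xi$ form a non-empty convex subset of $L_2$. By (6), applied to differences, the output determines the trajectory. For the same reason, if the outputs converge then the trajectories converge to an admissible trajectory from $\xi$. The set is therefore closed and has a unique element of least norm. □

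If (A1)–(A3) hold, the constants $c$ and $M$ for $T=\infty$ serve for every horizon.

Let $(\bar x,\bar u,\bar z)$ be optimal on $[0,r]$, where $r\le T$, and let $0\le\tau<r$. Its tail on $[\tau,r]$ is optimal too, since otherwise the tail could be replaced by a cheaper one. Thus

$$\|\bar z\|^2_{[\tau,r]}=V^{r-\tau}(\bar x(\tau))\le M^2|\bar x(\tau)|^2. \tag{7}$$

With $N:=c(1+M)$, Lemma 1 then gives

$$\sup_{[\tau,r]}|\bar x|+\|\bar x\|_{[\tau,r]}\le N|\bar x(\tau)|. \tag{8}$$

### 4.2. Maximum principle

Given a trajectory $(\bar x,\bar u,\bar z)$, consider functions $\phi$ and $g$ with

$$\dot\phi=-A^\top\phi-2C^\top\bar z,\qquad g:=B^\top\phi+2D^\top\bar z. \tag{9}$$

For every trajectory $(x,u,z)$, the product rule yields

$$\frac{d}{ds}\,\phi^\top x=g^\top u-2\bar z^\top z. \tag{10}$$

**Theorem 1—Maximum principle:** *Let $0<T\le\infty$. Assume (A1), and also (A2) and (A3) if $T=\infty$. An admissible trajectory $(\bar x,\bar u,\bar z)$ from $\xi$ is optimal if and only if (9) has a solution $\phi$ with*

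$$\bar u=k(\bar x,\phi)\ \text{ almost everywhere},\qquad\lim_{s\to T}\phi(s)=0. \tag{11}$$

*If the trajectory is optimal, one may take for $\phi(0)$ any subgradient of $V^T$ at $\xi$, and then*

$$|\phi(\tau)|\le2M\|\bar z\|_{[\tau,T]}\le2M^2|\bar x(\tau)|,\qquad0\le\tau<T. \tag{12}$$

*In particular, $\phi\in L_2[0,T]$ and the optimal control has a continuous representative.*

**Proof:** *Necessity.* Let $p$ be a subgradient of $V^T$ at $\xi$, and solve (9) with $\phi(0)=p$. Let $(x,u,z)$ be admissible, with any initial state. Adding $\varepsilon>0$ times this trajectory to the optimal one preserves admissibility, so

$$\|\bar z+\varepsilon z\|^2\ge V^T(\xi+\varepsilon x(0))\ge\|\bar z\|^2+\varepsilon\,p^\top x(0).$$

Letting $\varepsilon\downarrow0$ gives $p^\top x(0)\le2(\bar z\mid z)$. If $(x,u,z)$ is the optimal trajectory itself, then $-1<\varepsilon<0$ is allowed as well, and equality holds. Adding the integral of (10) over $[0,\tau]$, where $0\le\tau<T$, we obtain

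$$\phi(\tau)^\top x(\tau)\le\int_0^\tau g^\top u\,ds+2\int_\tau^T\bar z^\top z\,ds \tag{13}$$

for every admissible trajectory, with equality for the optimal one.

The initial state does not occur in (13). We may therefore choose any admissible trajectory on $[\tau,T]$ and any $\Omega$-valued $L_2$ control on $[0,\tau]$, and solve (1) backwards from $x(\tau)$. We make three choices.

(a) Take the zero trajectory on $[\tau,T]$. On $[0,\tau]$ take $u=\nu1_S$, with $\nu\in\Omega$ and $S\subseteq[0,\tau]$ measurable. Then (13) reads $\int_Sg^\top\nu\,ds\ge0$. Let $\nu$ run through a countable dense subset of $\Omega$, and let $\tau\to T$. It follows that, for almost every $s$, $g(s)^\top\nu\ge0$ for all $\nu\in\Omega$.

(b) Take $u=0$ on $[0,\tau]$, and on $[\tau,T]$ take the optimal trajectory with $x(\tau)=\phi(\tau)$. By Lemma 2,

$$|\phi(\tau)|^2\le2\|\bar z\|_{[\tau,T]}\,M|\phi(\tau)|.$$

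Together with (7), this proves (12). Hence $\phi\in L_2$, and $\phi(\tau)\to0$ as $\tau\to T$.

(c) Take the optimal trajectory. Since $\bar x$ is bounded, equality in (13) gives

$$\int_0^\tau g^\top\bar u\,ds=\phi(\tau)^\top\bar x(\tau)-2\|\bar z\|^2_{[\tau,T]}\to0\qquad(\tau\to T).$$

The integrand is non-negative by (a), so it vanishes almost everywhere.

By (5), the conclusions of (a) and (c) say that $\bar u=k(\bar x,\phi)$ almost everywhere. The right-hand side is continuous.

*Sufficiency.* Assume (11), and let $(x,u,z)$ be admissible with $x(0)=\xi$. Apply (10) to the difference of the two trajectories:

$$2\int_0^\tau\bar z^\top(z-\bar z)\,ds=\int_0^\tau g^\top(u-\bar u)\,ds-\phi(\tau)^\top(x(\tau)-\bar x(\tau)).$$

The integral on the right is non-negative by (5). The last term tends to zero as $\tau\to T$, because both states are bounded by Lemma 1. Thus $(\bar z\mid z-\bar z)\ge0$, that is,

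$$\|z\|^2\ge\|\bar z\|^2+\|z-\bar z\|^2. \tag{14}$$

This proves optimality. □

From now on, optimal controls are identified with their continuous representatives.

**Remark 1:** Inequality (14) also gives the discretization result of HES (their Theorem 6). Let $T<\infty$, and let $u^h$, with output $z^h$, be optimal among the $\Omega$-valued step functions on a uniform grid of width $h$. It exists by the argument of Lemma 2. Sampling $\bar u$ produces such step functions converging uniformly to $\bar u$, so $\|z^h\|\to\|\bar z\|$ as $h\to0$. By (14) and (6), $u^h\to\bar u$ in $L_2$. □

### 4.3. Dynamic programming

For a finite horizon $T$, the optimal cost from state $\xi$ at time $t$ is $V(t,\xi):=V^{T-t}(\xi)$. We write $V_t$ and $V_x$ for its derivatives with respect to time and state.

**Theorem 2—Differentiability of $V$:** *Let $T<\infty$ and assume (A1). Then $V$ is continuously differentiable on $[0,T]\times\mathbb R^n$. If $(\bar x,\bar u,\bar z)$ is optimal from $\xi$ for the horizon $r=T-t>0$, with costate $\phi$, then*

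$$V_x(t,\xi)=\phi(0)=2\int_0^re^{A^\top s}C^\top\bar z(s)\,ds, \tag{15}$$

$$-V_t(t,\xi)=V_x(t,\xi)^\top(A\xi+B\bar u(0))+|\bar z(0)|^2=H(\xi,V_x(t,\xi)). \tag{16}$$

*Thus $V$ is a classical solution of the Hamilton–Jacobi–Bellman equation, and $k(\xi,V_x(t,\xi))$ is the optimal feedback.*

**Proof:** Let $p=\phi(0)$ be a subgradient of $V^r$ at $\xi$. Keeping the control $\bar u$ and moving the initial state by $h$ adds the trajectory $(e^{As}h,0,Ce^{As}h)$. For this trajectory, (10) and $\phi(r)=0$ give $p^\top h=2(\bar z\mid Ce^{A\cdot}h)$. Consequently

$$0\le V^r(\xi+h)-V^r(\xi)-p^\top h\le\|Ce^{A\cdot}h\|^2_{[0,T]}\le\kappa|h|^2, \tag{17}$$

with $\kappa$ independent of $r$ and $\xi$. This proves (15). For $r=0$, (17) holds with $p=0$.

Next let $0\le r\le r+\delta\le T$. Continue the optimal trajectory beyond $r$ with zero control. By (8),

$$0\le V^{r+\delta}(\xi)-V^r(\xi)\le\int_0^\delta|Ce^{As}\bar x(r)|^2ds\le\kappa'\delta|\xi|^2$$

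for a constant $\kappa'$, where $\bar x(r)=\xi$ if $r=0$. So $V$ is jointly continuous. By (17), each component of $V_x$ is a uniform limit of difference quotients of $V$. Hence $V_x$ is jointly continuous too.

Finally, for $0<\delta<r$, (7) gives

$$V^r(\xi)=\|\bar z\|^2_{[0,\delta]}+V^{r-\delta}(\bar x(\delta)).$$

Since $\bar u$ is continuous, $\bar x(\delta)=\xi+\delta(A\xi+B\bar u(0))+o(\delta)$. Expanding $V^{r-\delta}$ at $\xi$ by (17), and using the continuity of $V_x$, we find

$$\lim_{\delta\downarrow0}\frac{V^r(\xi)-V^{r-\delta}(\xi)}{\delta}=|\bar z(0)|^2+p^\top(A\xi+B\bar u(0))=H(\xi,p).$$

The last equality holds because $\bar u(0)=k(\xi,p)$. So the right derivative of $V$ in $t$ equals the jointly continuous function $-H(\xi,V_x(t,\xi))$. A continuous function with a continuous right derivative is a primitive of that derivative. This proves (16) and the continuity of $V_t$. The feedback formula is $\bar u(0)=k(\xi,p)$, applied to each tail of an optimal trajectory. □

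## 5. Connection between finite and infinite horizons

Let $(x_T,u_T,z_T)$ be the optimal trajectory from $\xi$ for the horizon $T\le\infty$. If $T<\infty$, extend these three functions by zero to $(T,\infty)$. Both problems are already known to satisfy the maximum principle, so we can compare them by subtraction.

**Theorem 3—Convergence:** *Assume (A1)–(A3). There are constants $K,\gamma>0$ such that, for all $\xi\in\mathbb R^n$ and $1\le T<\infty$,*

$$0\le V^\infty(\xi)-V^T(\xi)\le Ke^{-\gamma T}|\xi|^2,$$

$$\|x_T-x_\infty\|+\|u_T-u_\infty\|+\|z_T-z_\infty\|+\sup|u_T-u_\infty|\le Ke^{-\gamma T}|\xi|,$$

*where the norms and the supremum are taken over $[0,\infty)$.*

**Proof:** We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on the system and $\Omega$. Choose costates $\phi_T$ satisfying (11) and (12), with $g_T$ as in (9). By (8), (11) and (12), for every $T\le\infty$,

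$$|\phi_T|+|u_T|+|z_T|\lesssim|x_T|\lesssim|\xi|\quad\text{on }[0,T]. \tag{18}$$

*The interval $[T,\infty)$.* By (8), the function $F(s)=\|x_\infty\|^2_{[s,\infty)}$ satisfies $F\le N^2|x_\infty|^2=-N^2\dot F$. Hence $F(T)\le N^2e^{-2\alpha T}|\xi|^2$, where $\alpha=1/(2N^2)$. Put $\eta=e^{-\alpha T}|\xi|$. By (18), the $L_2$ norms of $x_\infty$, $u_\infty$ and $z_\infty$ on $[T,\infty)$ are $\lesssim\eta$. By (12), also $|\phi_\infty(T)|\lesssim\eta$.

*The interval $[0,T]$.* Write $\Delta x=x_\infty-x_T$, and likewise for the other functions. By (5),

$$\Delta g^\top\Delta u=-g_\infty^\top u_T-g_T^\top u_\infty\le0.$$

The differences satisfy (1) and (9), so (10) gives $\frac d{ds}\Delta\phi^\top\Delta x\le-2|\Delta z|^2$. Integrate, using $\Delta x(0)=0$, $\phi_T(T)=0$ and Lemma 1:

$$2\|\Delta z\|^2_{[0,T]}\le|\phi_\infty(T)|\,|\Delta x(T)|\le c\,|\phi_\infty(T)|\,\|\Delta z\|_{[0,T]}.$$

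Thus $\|\Delta z\|_{[0,T]}\lesssim\eta$, and Lemma 1 gives the same bound for $\Delta x$ and $\Delta u$. This proves the $L_2$ estimates on $[0,\infty)$. Moreover, $V^T\le V^\infty$ by restriction, and

$$V^\infty(\xi)-V^T(\xi)=\|z_\infty\|^2-\|z_T\|^2\le2M|\xi|\,\|\Delta z\|\lesssim|\xi|\eta.$$

*Uniform convergence.* By (1), (9) and (18), the derivatives of the optimal states and costates are $\lesssim|\xi|$. Since $k$ is Lipschitz, there is an $L\lesssim|\xi|$ such that $\Delta u$ is bounded by $L$ and is $L$-Lipschitz on each of $[0,T]$ and $(T,\infty)$. Both intervals have length at least one. If $|\Delta u(s)|=a>0$, it follows that $|\Delta u|\ge a/2$ on an interval of length $a/(2L)\le\frac12$. Therefore

$$a^3\le8L\|\Delta u\|^2\lesssim e^{-2\alpha T}|\xi|^3,$$

and the theorem holds with $\gamma=2\alpha/3$. □

## 6. Conclusions

For the regular time-invariant problem with controls in a closed convex cone, the maximum principle has the same proof on finite and infinite horizons. A subgradient of the value function gives inequality (13). Three substitutions in it give the sign condition, the transversality condition and complementarity. Positive stabilizability and the minimum phase property enter only through Lemmas 1 and 2 for $T=\infty$.

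Smoothness of the finite horizon value function and convergence in the horizon both follow from the maximum principle and identity (10). Under (A1)–(A3), the convergence of the controls is exponential and uniform on the whole half-line, where HES obtain uniform convergence on bounded intervals without a rate. We have not treated the finite horizon extension to time-varying systems and non-conical constraints that HES mention in their Remark 2.
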